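# The Regret–Estimation Frontier for Peer Influence under Cumulative Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that shows users the actions of their peers wants both to produce adoptions and to learn who influences whom. Faruk, Shahverdikondori and Zheleva showed that, for independent edges with linear influence probabilities, the optimal pairs of regret and estimation error are $(T^{2\beta},T^{-\beta})$ for $\beta\in[1/4,1/2]$. They left open whether this extends to recipients who respond to several peers cumulatively. We determine exactly how much of the frontier survives. If adoption is an unknown monotone Lipschitz function of total exposure and the features have dimension $d\ge2$, the attainable range is $\beta\in[\frac{d+1}{3d+5},\frac12]$. The optimal regret is thus $T^{6/11}$ in the plane, and its exponent tends to $2/3$ as $d$ grows. The lower bound needs only one recipient, two exposures per round, and one known threshold distribution. We find the endpoint for every smoothness level up to two, both for threshold rules and for arbitrary known rules of interference. All bounds match up to logarithmic factors in $T$.

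## 1 Introduction

Some people adopt a product after one recommendation, while others wait for several. Threshold models describe this behavior by adding up the influence of a user's peers and comparing the total with a random threshold [11, 14]. A platform then has a reason to show several peers to the same user. When it does, it sees only whether that user adopted.

Faruk et al. [9] study a platform that selects $k$ edges in each of $T$ rounds. Each edge succeeds independently, with a probability that is linear in its features. They characterize the trade-off between regret and the root mean squared error (RMSE) over all edges. Their conclusion names cumulative exposures, and more complex interference generally, as the next case to understand.

We keep their linear probabilities, their two objectives, and the fixed pool of edges used in their theory. We change what happens when selected edges share a recipient. An edge shown alone still gives a linear measurement, so their estimation rates remain available. The low-regret end of their frontier does not.

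The obstacle is that informative and profitable exposures can differ. If the response to a bundle of edges is locally flat, almost every bundle earns nearly the optimal reward and reveals nothing. One bundle may nevertheless reach the point where the response rises again. The platform can look for it by trying bundles one by one, or by paying for lone exposures. The balance between these two searches fixes the new endpoint.

**Key idea and highlights.** Let $\alpha\in(0,2]$ be the smoothness of the response. Set $D=d-1$ for unknown threshold rules and $D=2d$ for arbitrary known rules, and define

$$
\beta^*=\frac{2\alpha+D}{8\alpha+(2+\alpha)D}
=\frac14+\frac{(2-\alpha)D}{4\,(8\alpha+(2+\alpha)D)}. \tag{1}
$$

- Every policy has worst-case regret $\Omega(T^{2\beta^*})$, even if it is told the rule.
- For every $\beta\in[\beta^*,1/2]$, one policy has regret $\tilde O(T^{2\beta})$ and RMSE $O(T^{-\beta})$, independently of the size of the network. These pairs form the Pareto frontier.
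- The whole frontier of [9] survives at $\alpha=2$, which covers the classical linear threshold and independent cascade rules. Part of it is lost for every $\alpha<2$.
- Below $\beta^*$ the two objectives stop competing: fewer estimation rounds force more regret, at a rate that we determine.

## 2 Related Work

Trade-offs between regret and estimation were studied for finitely many arms by Erraqabi et al. [8] and Simchi-Levi and Wang [19]. Extensions cover network interference [23], combinatorial actions [20], and linear rewards [9, 24]. Online influence maximization with node-level feedback admits $\sqrt T$ regret under the two classical diffusion models, with factors polynomial in the network size [15, 22]. We ask for bounds that depend on the feature dimension instead, and we allow other responses.

Our lower bound combines two known mechanisms. One hides a rewarding spherical cap in the flat part of a ReLU [6, 10]; Rajaraman et al. [18] study the related burn-in cost of ridge bandits. The other makes informative actions costly, as in the $T^{2/3}$ bound for sparse linear bandits [12]. Neither alone gives (1), because in our model the learner always has both ways of searching. Kang et al. [13] obtain $\sqrt T$ regret for an unknown monotone link when arms are drawn afresh from a regular density. A fixed network provides no such randomness.

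Exploring first and then linearizing is a known route to $\sqrt T$ regret [16, 21], and our case $\alpha=2$ with a known rule is an instance of it. For rougher or unknown responses we adapt the geometric argument behind polytope approximation [4, 7]. We also use barycentric spanners [3], color coding [2], local linear bandits [17], and the test of Cutkosky et al. [5] for discarding unreliable learners. To our knowledge, the endpoint (1) and the matching bounds are new.

## 3 Problem Description

A directed network has $M$ edges. Edge $e$ has a known feature vector $x_e\in\mathbb R^d$ and influence probability $p_e=x_e^\top\theta^*\in[0,1]$, where $\theta^*$ is unknown. The features span $\mathbb R^d$.

In each round the agent selects at most $k$ edges. Allowing fewer than $k$ ensures that an edge can be shown alone, and can only strengthen our lower bounds. The selected edges split into *groups* according to their recipient. A group $G=\{e_1,\dots,e_j\}$ produces one observed Bernoulli reward with mean

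$$
f_G=F_j(p_{e_1},\dots,p_{e_j}),\qquad F_1(p)=p .
$$

Given the selection, these rewards are independent of each other and of the past. The symmetric functions $F_j$ form the *rule*. When all edges have different recipients, the rewards are those of [9].

Fix $H\ge1$. For $\alpha\le1$, a function $h$ is *$\alpha$-smooth* if $|h(z)-h(z')|\le H\|z-z'\|^\alpha$. For $1<\alpha\le2$, we require $\|\nabla h\|\le H$ and $\|\nabla h(z)-\nabla h(z')\|\le H\|z-z'\|^{\alpha-1}$. We consider two classes of instances.

**Threshold class ($D=d-1$).** Here $F_j(p_1,\dots,p_j)=g_j(p_1+\dots+p_j)$. Each link $g_j$ is nondecreasing and $\alpha$-smooth on an interval containing the sums that occur. The links are unknown to the agent. A recipient with a random threshold is the case where every $g_j$ is the threshold's distribution function, and a bounded density gives $\alpha=1$. The classical linear threshold rule has incoming weights summing to at most one and $g_j(z)=z$.

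**General class ($D=2d$).** Here $F_j:[0,1]^j\to[0,1]$ is any known $\alpha$-smooth symmetric function. The independent cascade rule $1-\prod_i(1-p_i)$ has $\alpha=2$ and $H=k$.

**Regret.** Let $\mathrm{OPT}$ be the largest expected reward of a selection. The regret is $T\cdot\mathrm{OPT}$ minus the expected total reward.

**RMSE.** The error of the final estimate $\hat\theta$ is
$$
\mathbb E\sqrt{\frac1M\sum_e\big(x_e^\top(\hat\theta-\theta^*)\big)^2}.
$$

As in [9], $\mathrm{Regret}_T(\pi)$ and $\mathrm{RMSE}_T(\pi)$ denote the worst cases over the class, including over networks.

**Problem 1.** *For each class, find the Pareto frontier of $(\mathrm{Regret}_T(\pi),\mathrm{RMSE}_T(\pi))$.*

Throughout, $d,k\ge2$ and $T\ge2d$. The lower bounds for the general class also assume $k\ge d$. Constants may depend on $d,k,\alpha,H$, which the agent knows, but never on $M$ or $T$. The notation $\tilde O$ also hides powers of $\log T$.

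## 4 Estimation-Regret Trade-Off

Call a round a *probe* if some recipient receives exactly one exposure. We first quantify the cost of probing too little. Define

$$
\gamma(\beta)=\frac{(1-2\alpha\beta)_+}{4\alpha+D},\qquad
\rho(\beta)=\frac{1+D\gamma(\beta)}2. \tag{2}
$$

The function $\rho$ is nonincreasing. Substituting (1) gives $2\alpha\beta^*\le1$ and $\rho(\beta^*)=2\beta^*$. We will also use

$$
1-\alpha\big(\beta+2\gamma(\beta)\big)\le\rho(\beta),
\quad\text{with equality when }2\alpha\beta\le1. \tag{3}
$$

**Theorem 4.1 (Cost of Too Few Probes).** *Fix either class and $\beta\in[0,\beta^*]$. For every $T$ there are a network, a rule and a parameter $\theta_0$ with the following properties, even when the rule is disclosed to the agent.*

1. *Under $\theta_0$, every probe incurs regret at least $1/20$.*
2. *A policy that makes at most $T^{2\beta}$ probes in expectation under $\theta_0$ has regret $\Omega(T^{\rho(\beta)})$ under some other parameter.*

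Taking $\beta=\beta^*$ makes both alternatives equally expensive.

**Theorem 4.2 (Truncated Trade-Off).** *In either class, every policy $\pi$ satisfies*
$$
\mathrm{Regret}_T(\pi)=\Omega\big(T^{2\beta^*}\big),\qquad
\mathrm{RMSE}_T(\pi)=\Omega\big(\mathrm{Regret}_T(\pi)^{-1/2}\big).
$$

The first inequality is the new restriction. The second is the trade-off of [9] in minimax form, which we reprove for completeness. Full proofs appear in Appendix A.

**Remark 4.3 (One threshold distribution suffices).** For the threshold class with $\alpha=1$ and $k=2$, the hard network is a star. Its recipient has threshold density $1$ on $[0,1/3]$ and density $1/2$ on $[1/2,11/6]$. This one known distribution forces regret
$$
\Omega\big(T^{(2d+2)/(3d+5)}\big).
$$
The exponent is $6/11$ for $d=2$ and $4/7$ for $d=3$. The star has $O(T^{(d-1)/(3d+5)})$ edges. Some growth with $T$ is necessary, since a fixed network is a finite-armed bandit.

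## 5 Probe-and-Cover Framework

Our policy first confines $\theta^*$ to a small box. It then builds a short list of linear bandit problems, some of which describe the best groups accurately, and runs them against each other.

### 5.1 Exploration by Lone Exposures

Choose edges $b_1,\dots,b_d$ whose features have the largest absolute determinant, and use these features as the coordinate basis. By Cramer's rule, $\|x_e\|_\infty\le1$ for every edge. Moreover $\theta_i^*=p_{b_i}$, so $\theta^*\in[0,1]^d$.

Show each $b_i$ alone for $n=\lceil T^{2\beta}/(2d)\rceil$ rounds, and let $\hat\theta_i$ be its average reward. This is the final estimate. Define
$$
\delta=\sqrt{\log T/n},\qquad Q=\hat\theta+\delta[-1,1]^d .
$$

### 5.2 Covering by Linear Cells

Let $\mathcal G$ be a nonempty family of groups of equal size. A *cell* is a nonempty subfamily $\mathcal C\subseteq\mathcal G$ with a known map $\phi:\mathcal C\to\mathbb R^{d+1}$ satisfying $\|\phi\|\le B$. Here $B$ is a sufficiently large constant. A cell is *$\varepsilon$-good* if:

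- it contains a maximizer of $f_G$ over $\mathcal G$; and
- some $\psi$ with $\|\psi\|\le B$ satisfies $|f_G-\phi(G)^\top\psi|\le\varepsilon$ for all $G\in\mathcal C$.

**Lemma 5.1 (Cell Cover).** *For every integer $q\ge1$, the agent can construct $O(q^D)$ cells from $\mathcal G$ and $Q$ such that, if $\theta^*\in Q$, one of them is $\varepsilon$-good. Here $\varepsilon=C(\delta/q^2)^\alpha$ for a known constant $C$.*

Groups played in the same round must have different recipients. To arrange this, draw $\lceil\log_2T\rceil$ independent uniform colorings of the recipients with $k^2$ colors. For each coloring, color and size $j\le k$, apply Lemma 5.1 to the groups of that color and size, if there are any.

A set of cells is *admissible* if its cells come from one coloring, have distinct colors, and have group sizes summing to at most $k$. Any choice of one group per cell is then a valid selection.

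### 5.3 Optimistic Exploitation

Each cell runs ridge regression on its own observations. Suppose it has played $G_1,\dots,G_s$ and received $y_1,\dots,y_s$. With $\phi_i=\phi(G_i)$, set

$$
V_s=\mathbb I+\sum_{i\le s}\phi_i\phi_i^\top,\qquad
\hat\psi_s=V_s^{-1}\sum_{i\le s}\phi_iy_i,\qquad
W_s(G)=(\zeta+\varepsilon\sqrt s)\,\|\phi(G)\|_{V_s^{-1}}+\varepsilon,
$$

where $\zeta=B+\sqrt{\log T+(d+1)\log(1+TB^2)}$. The cell proposes a group maximizing $\phi(G)^\top\hat\psi_s+W_s(G)$. Its *index* $I_s$ is the smaller of this maximum and $1$. The cell is retired as soon as its rewards fall too far below its indices:

$$
\sum_{i\le s}(I_{i-1}-y_i)>2\sum_{i\le s}W_{i-1}(G_i)+\sqrt{s\log T}. \tag{4}
$$

**Algorithm 1 (Probe-and-Cover with parameter $\beta$).**

1. Compute $\hat\theta$ and $Q$ as in Section 5.1.
2. Build the cells of Section 5.2 with $q=\lceil T^{\gamma(\beta)}\rceil$.
3. In each remaining round, choose an admissible set of unretired cells with the largest total index. Play their proposals, update them, and apply test (4).
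4. Output $\hat\theta$.

**Theorem 5.2 (Attaining the Frontier).** *In either class and for every $\beta\in[0,1/2]$, Algorithm 1 satisfies*
$$
\mathrm{Regret}_T=\tilde O\big(T^{2\beta}+T^{\rho(\beta)}\big),\qquad
\mathrm{RMSE}_T\le d\,T^{-\beta}.
$$
*In particular, its regret is $\tilde O(T^{2\beta})$ whenever $\beta\ge\beta^*$.*

**Proof Sketch.** Some coloring separates the recipients of an optimal selection. The corresponding good cells are optimistic and are never retired, so the total index played is at least $\mathrm{OPT}$. Test (4) limits the shortfall of every cell, good or not. With $K=\tilde O(q^D)$ cells, exploitation costs $\tilde O(\sqrt{KT}+\varepsilon T)$, and the choice of $q$ balances these terms. ∎

Theorems 4.2 and 5.2 solve Problem 1 up to logarithmic factors. They also show that knowing the links does not improve the worst-case exponents in the threshold class.

## 6 Conclusion and Future Work

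Under cumulative exposures, the frontier $(T^{2\beta},T^{-\beta})$ of [9] remains attainable exactly for $\beta\in[\beta^*,1/2]$. Their endpoint $1/4$ extends to responses with a Lipschitz derivative and to none of the rougher Hölder classes. As $\alpha\to0$, the optimal regret exponent tends to one even with two features.

We have not optimized logarithmic factors, the dependence on $d$ and $k$, or running time. Our lower bound for the general class uses $k\ge d$ and a non-monotone rule that depends on $T$, so monotone non-additive rules may have an intermediate endpoint. Changing pools and exposures that persist across rounds are also outside our analysis.

## A Omitted Proofs

Write $\mathbf e_i$ for the coordinate vectors. We use the standard bound

$$
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}. \tag{5}
$$

### A.1 Proof of Theorem 4.1

We begin with the hard instances.

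**Lemma A.1.** *Let $0<\Delta\le1/10$ and let $q\ge1$ be an integer. In either class there are a network, a rule, a parameter $\theta_0$, and pairs $(\theta_a,G_a)_{a\in\mathcal J}$ with $|\mathcal J|\ge\max(2,q^D)$. The $G_a$ are distinct groups of size $k$, and for $\eta=c(\Delta/q^2)^\alpha$ with a constant $c>0$:*

*(i) Under $\theta_0$, every probe has regret at least $1/20$.*

*(ii) Under $\theta_a$, every selection other than $G_a$ has regret at least $\eta$.*

*(iii) The KL divergence from one round's feedback under $\theta_0$ to that under $\theta_a$ is $O(\Delta^2)$ for a probe, $O(\eta^2)$ for the selection $G_a$, and zero otherwise.*

*Proof for the threshold class.* Let $\mathcal J=\{1,\dots,q+1\}^{d-1}$. For $a\in\mathcal J$, define
$$
v_a=\sqrt{\Delta/d}\;\frac{a-\mathbf 1}{q},\qquad
x_a=\Big(\sqrt{1-\|v_a\|^2},\;v_a\Big),\qquad
\tau=\frac{\Delta}{2dq^2}.
$$
The $x_a$ are unit vectors that span $\mathbb R^d$, with first coordinates in $[1-\Delta,1]$. For $a\ne a'$ we have $2\tau\le\|x_a-x_{a'}\|^2\le2\Delta$, and hence

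$$
1-\Delta\le x_a^\top x_{a'}\le1-\tau. \tag{6}
$$

The network has one recipient. For each $a$, it has $k$ incoming edges with feature $x_a$, and these form $G_a$. Set
$$
\theta_0=\tfrac14\mathbf e_1,\qquad
\theta_a=\tfrac14(1+\tau/k)\,x_a,\qquad
g_j(z)=\tfrac13+\tfrac12(z-k/4)_+^\alpha\quad(j\ge2).
$$
On $[0,(k+1)/4]$ these links are nondecreasing, take values in $[1/3,5/6]$, and are $\alpha$-smooth with constant $1$. Under every one of these parameters, each $p_e$ is within $\Delta/4$ of $1/4$. A probe therefore earns at most $0.275<1/3-1/20$.

Under $\theta_0$, every group has total exposure at most $k/4$, so every group of size at least two earns exactly $1/3$. This proves (i).

Under $\theta_a$, a group other than $G_a$ has fewer than $k$ edges or contains an edge outside $G_a$. By (6), in both cases its total exposure is at most
$$
\tfrac14(1+\tau/k)(k-\tau)\le k/4.
$$
If its size is at least two, it still earns exactly $1/3$. The group $G_a$ has total exposure $(k+\tau)/4$ and earns $1/3+\eta$, where $\eta=\frac12(\tau/4)^\alpha$. This proves (ii), and (iii) follows from (5). ∎

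For $\alpha=1$ and $k=2$, lone exposures are below $1/3$ and totals of pairs exceed $1/3$. All rewards thus agree with the distribution function in Remark 4.3.

*Proof for the general class.* Put $p_0=1/(8k)$ and $\tau=\Delta/(2q^2)$. Let $\mathcal J=\{\tau,2\tau,\dots,\Delta\}^d$. Set $\theta_a=p_0(\mathbf 1+a)$ for $a\in\mathcal J\cup\{0\}$.

Each $a\in\mathcal J$ has its own recipient, whose $k$ incoming edges form $G_a$. Their features are $\mathbf e_i/(1+a_i)$ for $i=1,\dots,d$, with the first repeated another $k-d$ times. Under $\theta_{a'}$, their probabilities are $p_0(1+a_i')/(1+a_i)$, all within $p_0\Delta$ of $p_0$. If $a'=a$, they all equal $p_0$. Otherwise, one differs from $p_0$ by at least $w=p_0\tau/2$.

Fix an infinitely differentiable radial function $h:\mathbb R^k\to[0,1]$ with $h(0)=1$ and $h(z)=0$ for $\|z\|\ge1$. Define
$$
F_j\equiv\frac j{4k}\quad(1<j<k),\qquad
F_k(p)=\frac12+c_0w^\alpha\,h\Big(\frac{p-p_0\mathbf 1}{w}\Big).
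$$
The scaling $w^\alpha h(\cdot/w)$ preserves the order-$\alpha$ Hölder constant, and for $\alpha>1$ it does not increase the gradient bound. So $F_k$ is $\alpha$-smooth for a small constant $c_0\le1/4$.

A selection that is not a full group earns at most $1/(4k)$ per edge, and hence at most $1/4$ in total. A full group earns $1/2$, except that $G_a$ earns $1/2+\eta$ under $\theta_a$, where $\eta=c_0w^\alpha$. This proves (i) and (ii). Only lone edges and $G_a$ have different means under $\theta_0$ and $\theta_a$, so (5) gives (iii). ∎

*Proof of the theorem.* Write $\gamma=\gamma(\beta)$. Apply Lemma A.1 with $q=\lceil T^\gamma\rceil$ and $\Delta=\kappa T^{-\beta}$, for a small constant $\kappa$. Part 1 is (i).

For part 2, let $N_a$ count the rounds that select $G_a$. Some $a$ satisfies $\mathbb E_0N_a\le T/|\mathcal J|$. By (iii) and the chain rule, the laws of the whole interaction satisfy
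$$
\begin{aligned}
\mathrm{KL}(\mathbb P_0\|\mathbb P_a)
&=O\big(\Delta^2T^{2\beta}+\eta^2Tq^{-D}\big)\\
&=O\big(\kappa^2+\kappa^{2\alpha}\,T^{1-2\alpha\beta}q^{-(4\alpha+D)}\big)
=O(\kappa^2+\kappa^{2\alpha}).
\end{aligned}
$$
Choose $\kappa$ so that this is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$, so $\mathbb E_aN_a\le T/2+T/4$.

By (ii), the regret under $\theta_a$ is at least $\eta T/4$. Since $q\le2T^\gamma$, this is $\Omega(T^{1-\alpha(\beta+2\gamma)})$, which equals $\Omega(T^{\rho(\beta)})$ by (3). ∎

### A.2 Proof of Theorem 4.2

Apply Theorem 4.1 with $\beta=\beta^*$. If the policy makes more than $T^{2\beta^*}$ probes in expectation under $\theta_0$, its regret there is at least $T^{2\beta^*}/20$. Otherwise its regret under another parameter is $\Omega(T^{\rho(\beta^*)})=\Omega(T^{2\beta^*})$.

For the second inequality, let $R=\mathrm{Regret}_T(\pi)$. Take a network whose edges all have different recipients. It has $k$ edges with feature $\mathbf e_1$ and one edge with each feature $\mathbf e_2,\dots,\mathbf e_d$. Let
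$$
\theta^\pm=(3/4,\;1/4\pm\xi,\;0,\dots,0),\qquad \xi=\frac{\kappa}{\sqrt{1+R}},\qquad\kappa\le\frac18 .
$$
A round that uses the edge with feature $\mathbf e_2$ has regret at least $3/8$. That edge is therefore used at most $8R/3$ times in expectation, and no other edge distinguishes the two parameters. By (5), the KL divergence of the interactions is $O(\xi^2R)$, which is at most $1/8$ for small $\kappa$.

The two laws thus have common mass at least $3/4$. Integrating $|\hat\theta_2-\theta_2^+|+|\hat\theta_2-\theta_2^-|\ge2\xi$ over this common part shows that $\mathbb E|\hat\theta_2-\theta_2^*|\ge3\xi/4$ for one sign. The RMSE there is at least $3\xi/(4\sqrt{k+d-1})$. Since $R=\Omega(1)$ by the first inequality, this is $\Omega(R^{-1/2})$. ∎

### A.3 Proof of Lemma 5.1

At distance $t$ from its base point, the Taylor approximation of an $\alpha$-smooth function has error at most $Ht^\alpha$. Here the approximation is constant for $\alpha\le1$ and affine for $\alpha>1$.

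*Threshold class.* Let $j$ be the size of the groups, and write $x_G=\sum_{e\in G}x_e\in[-k,k]^d$. For $u\in[-1,1]^d$, let $G(u)$ maximize $x_G^\top(\hat\theta+\delta u)$ over $\mathcal G$, with a fixed rule for ties.

Fix one of the $2d$ facets of $[-1,1]^d$, on which a coordinate $u_i$ is constant. For $u$ on this facet, let $m(u)$ be the vector $x_{G(u)}+u$ with coordinate $i$ deleted. Partition $[-k-1,k+1]^{d-1}$ into $q^{d-1}$ equal cubes. Each cube defines the cell
$$
\{G(u):\ u\text{ is on the facet and }m(u)\text{ is in the cube}\},
\qquad \phi(G)=(1,x_G).
$$
After discarding empty sets, we have at most $2dq^{d-1}$ cells. The construction does not use the link.

Suppose $\theta^*\in Q$. If $\theta^*=0$, all groups have the same mean and every cell is good. Otherwise, let $\lambda\ge1$ be the largest number with $\lambda\theta^*\in Q$. Then $\lambda\theta^*=\hat\theta+\delta u^*$ for a point $u^*$ on some facet. The group $G^*=G(u^*)$ maximizes $x_G^\top\theta^*$. Since $g_j$ is nondecreasing, it also maximizes $f_G$.

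Consider the cell of this facet whose cube contains $m(u^*)$. It contains $G^*$. Any member has the form $G=G(u)$ with $u$ on the same facet and $m(u)$ in the same cube, and satisfies
$$
\begin{aligned}
0\le(x_{G^*}-x_G)^\top\theta^*
&\le(x_{G^*}-x_G)^\top(\hat\theta+\delta u^*)\\
&\le\delta\,(x_{G^*}-x_G)^\top(u^*-u)\\
&\le\frac\delta4\,\|m(u^*)-m(u)\|^2
\;\le\;\frac{d(k+1)^2\delta}{q^2}.
\end{aligned}
$$
The first line uses $\lambda\ge1$. The second uses the optimality of $G$ at $u$. The third uses $u_i^*=u_i$ and the inequality $y^\top z\le\|y+z\|^2/4$ on the other coordinates.

So the Taylor approximation of $g_j$ at $z^*=x_{G^*}^\top\theta^*$ has error $O((\delta/q^2)^\alpha)$ on the whole cell. It equals $\phi(G)^\top\psi$ for
$$
\psi=\big(g_j(z^*)-\sigma z^*,\ \sigma\theta^*\big),
$$
where $\sigma=0$ for $\alpha\le1$ and $\sigma=g_j'(z^*)$ otherwise. This vector is bounded because $|\sigma|\le H$, $z^*\in[0,k]$ and $\theta^*\in[0,1]^d$.

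*General class.* Let $\Theta=\{\theta: x_e^\top\theta\in[0,1]\text{ for all }e\}$, a convex subset of $[0,1]^d$. The mean $f_G(\theta)$ is a known function on $\Theta$.

Partition $Q$ into $q^{2d}$ cubes of side $2\delta/q^2$. For each cube that meets $\Theta$, choose a point $\theta'$ of the intersection. Its cell is all of $\mathcal G$, with
$$
\phi(G)=\big(f_G(\theta'),\nabla f_G(\theta')\big).
$$
The gradient is given by the chain rule, and is replaced by zero when $\alpha\le1$. For the cube containing $\theta^*$, the bounded vector $\psi=(1,\theta^*-\theta')$ gives the Taylor approximation, with error $O((\delta/q^2)^\alpha)$. ∎

### A.4 Proof of Theorem 5.2

*Estimation.* The coordinates of $\hat\theta$ are independent and unbiased, with variance at most $1/(4n)$. Since $\|x_e\|_\infty\le1$, Jensen's inequality gives
$$
\mathrm{RMSE}_T\le\sqrt{d/(4n)}\le d\,T^{-\beta}.
$$
Exploration takes $dn\le T$ rounds and costs $O(T^{2\beta})$ regret. By Hoeffding's inequality, $\theta^*\in Q$ except with probability $2d/T^2$.

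*An admissible set of good cells.* Fix an optimal selection. One coloring gives its recipients distinct colors with probability at least $1-\binom k2/k^2\ge1/2$. So some coloring does this, except with probability $1/T$.

Condition on both events. For each group of the optimal selection, Lemma 5.1 provides an $\varepsilon$-good cell with the same color and size in that coloring. Call these at most $k$ cells the *reference cells*. They form an admissible set and are determined before exploitation begins.

*Reference cells are optimistic and survive.* We use Theorem 1 of [1] in the following form. Suppose the $\phi_i$ are predictable, and each $\nu_i$ is conditionally centered and lies in a predictable interval of length one. Then, with probability at least $1-1/T$, for all $s$,
$$
\Big\|\sum_{i\le s}\phi_i\nu_i\Big\|_{V_s^{-1}}^2\le\tfrac12\log\big(T\sqrt{\det V_s}\big).
$$
In our setting $\log\det V_s\le(d+1)\log(1+TB^2)$.

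In a reference cell, write $y_i=\phi_i^\top\psi+\xi_i+\nu_i$, where $\nu_i=y_i-f_{G_i}$ and $|\xi_i|\le\varepsilon$. Then
$$
V_s(\hat\psi_s-\psi)=-\psi+\sum_{i\le s}\phi_i\xi_i+\sum_{i\le s}\phi_i\nu_i .
$$
The matrix $\Phi$ with rows $\phi_i^\top$ satisfies $\Phi V_s^{-1}\Phi^\top\preceq\mathbb I$. The middle term therefore has $V_s^{-1}$-norm at most $\varepsilon\sqrt s$, and the first has norm at most $B$. It follows that $\|\hat\psi_s-\psi\|_{V_s}\le\zeta+\varepsilon\sqrt s$. By Cauchy–Schwarz,
$$
|\phi(G)^\top\hat\psi_s-f_G|\le W_s(G)\qquad\text{for all $s$ and all $G$ in the cell.}
$$

Hence the index of a reference cell is at least the best mean in its family, and $I_{i-1}-f_{G_i}\le2W_{i-1}(G_i)$. The Azuma–Hoeffding inequality and a union bound give
$$
\sum_{i\le s}(f_{G_i}-y_i)\le\sqrt{s\log T}\qquad\text{for all }s\le T,
$$
except with probability $1/T$. Test (4) then never retires the cell.

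Thus, outside an event of probability $O(1/T)$, the total index played in each exploitation round is at least $\mathrm{OPT}$. The exceptional event contributes $O(1)$ to the regret.

*Shortfall of an arbitrary cell.* Consider any cell, and let $s$ be its final number of plays. Put $z_i=\|\phi_i\|^2_{V_{i-1}^{-1}}\le B^2$. Since $\det V_i=(1+z_i)\det V_{i-1}$,
$$
\sum_{i\le s}z_i\le(1+B^2)\sum_{i\le s}\log(1+z_i)=(1+B^2)\log\det V_s=O(\log T).
$$
Cauchy–Schwarz gives $\sum_{i\le s}W_{i-1}(G_i)=\tilde O(\sqrt s+\varepsilon s)$. The cell had not been retired before its last play, and that play adds at most $1$ to its shortfall. Therefore, whether or not the cell is good,

$$
\sum_{i\le s}(I_{i-1}-y_i)=\tilde O(\sqrt s+\varepsilon s). \tag{7}
$$

*Summing up.* There are $K=O(q^D\log T)$ cells, with at most $kT$ plays in total. Outside the exceptional event, the sum over exploitation rounds of $\mathrm{OPT}$ minus the reward is at most the sum of (7) over all cells. By Cauchy–Schwarz, this is
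$$
\tilde O\big(\sqrt{KT}+\varepsilon T\big)
=\tilde O\big(T^{(1+D\gamma)/2}+T^{1-\alpha(\beta+2\gamma)}\big)
=\tilde O\big(T^{\rho(\beta)}\big),
$$
where $\gamma=\gamma(\beta)$ and the last step uses (2) and (3). Taking expectations and adding the exploration cost completes the proof. ∎
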